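# On Odds Ratios and the Stability of Total Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bivariate distribution is totally positive of order two (TP2) if all its odds ratios are at least one. We ask how far a distribution can be from TP2 if all its odds ratios are at least $e^{-\varepsilon}$, and determine the answer up to universal constants for three distances, without any regularity assumptions. In the Kuiper norm the order is $\varepsilon$. In total variation it is $\varepsilon\sqrt{\log(1/\varepsilon)}$. For uniform bounds on likelihood ratios it is $\varepsilon\log m$ if one variable takes $m$ values, and no finite bound holds in general. The main tool is an inequality which bounds the Kullback–Leibler divergence from the TP2 class by $\varepsilon^2$ times a conditional entropy. The lower bounds come from the theory of irregularities of distribution.

## 1 Introduction

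Order constraints in regression are rarely believed to hold exactly. Let $(X,Y)$ be a random pair with distribution $R$. Dümbgen and Mösching (2023) proved that the conditional distribution of $Y$, given $X=x$, can be chosen isotonic in $x$ with respect to the likelihood ratio order $\le_{\rm lr}$ precisely when $R$ satisfies the following condition with $\varepsilon=0$.

**Approximate total positivity:** $R$ is called *$\varepsilon$-TP2* if
$$
R(A_1\times B_2)\,R(A_2\times B_1)\ \le\ e^{\varepsilon}\,R(A_1\times B_1)\,R(A_2\times B_2) \tag{1}
$$
for all Borel sets $A_1<A_2$ and $B_1<B_2$, where the order is meant element-wise.

For $\varepsilon=0$ this is a density-free form of total positivity of order two (TP2) in the sense of Karlin (1968). Dümbgen and Mösching also showed that the TP2 class is weakly closed, and they considered approximation by TP2 distributions in the Kuiper norm.

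One source of $\varepsilon$-TP2 distributions is selection bias. If a TP2 distribution is reweighted by a function with values in $[e^{-\varepsilon/4},e^{\varepsilon/4}]$, then (1) holds. Does every $\varepsilon$-TP2 distribution arise in this way, perhaps with a larger constant? If not, must it still be close to a TP2 distribution? The analogous question for convex functions was answered by Hyers and Ulam (1952). For total positivity it seems not to have been considered.

Related work concerns other problems. Parnas, Ron and Rubinfeld (2003) test submodularity of a matrix from few entries, measuring distance by the number of entries to be changed. Hütter et al. (2020) and Mösching and Dümbgen (2024) estimate distributions under an exact TP2 constraint.

Section 2 treats finite tables. We bound the error of the likelihood projection onto the TP2 class by a conditional entropy, and we show by an example that this bound has the right order. The analysis of the example adapts the methods of Roth (1954) and Halász (1981). Section 3 removes the dependence on the size of the table and gives the answer for arbitrary distributions, including singular ones. Section 4 contains the proofs.

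Throughout, $0<\varepsilon\le1/2$, and $c,C$ are positive universal constants whose values may change. We write $a\asymp b$ for $cb\le a\le Cb$. The three distances are
$$
\begin{aligned}
d_{\rm K}(R,\tilde R)&:=\sup_{A,B\ \text{intervals}}|R(A\times B)-\tilde R(A\times B)|,\\
d_{\rm TV}(R,\tilde R)&:=\sup_{S\ \text{Borel}}|R(S)-\tilde R(S)|,\\
d_\infty(R,\tilde R)&:=\inf\{t\ge0: e^{-t}R\le\tilde R\le e^tR\}.
\end{aligned}
$$

## 2 Contingency tables

A *table* is a probability distribution $r=(r_{it})$ on a grid with $m$ rows and $k$ columns. It is *positive* if all its entries are. By summation, (1) is equivalent to
$$
r_{aw}\,r_{bv}\le e^\varepsilon\, r_{av}\,r_{bw}\qquad\text{whenever } a<b,\ v<w. \tag{2}
$$
A real matrix $f$ is *supermodular* if all numbers
$$
(\Delta f)_{it}:=f_{it}+f_{i+1,t+1}-f_{i,t+1}-f_{i+1,t}
$$
are nonnegative. Thus a positive table $h$ is TP2 if and only if $\log h$ is supermodular. With the column sums $r_{+t}$, let
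$$
\mathrm{KL}(r,h):=\sum_{i,t}r_{it}\log\frac{r_{it}}{h_{it}},\qquad
H(r):=\sum_{i,t}r_{it}\log\frac{r_{+t}}{r_{it}} .
$$
The latter is the conditional entropy of the row, given the column.

**Theorem 1 (Entropy bounds).** *Let $r$ be a positive $\varepsilon$-TP2 table.*

**(a)** *There is a TP2 table $h$ with the same marginals as $r$ such that*
$$
\mathrm{KL}(r,h)\le\varepsilon^2H(r).
$$

**(b)** *There is a TP2 table $h$ such that $d_{\rm K}(r,h)\le\varepsilon+\varepsilon^2H(r)/8$.*

**Remark 2.** The table in (a) is the TP2 maximum likelihood fit to $r$. Since $H(r)\le\log m$, Pinsker's inequality gives $d_{\rm TV}(r,h)\le\varepsilon\sqrt{(\log m)/2}$, whatever the number of columns.

If every single entry is to be controlled, the square root is lost.

**Lemma 3.** *For any positive $\varepsilon$-TP2 table $r$ there is a TP2 table $h$ with $d_\infty(r,h)\le\varepsilon\log_2m$.*

One example accounts for both logarithmic factors.

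**Example 4 (Bit reversal).** Let $n=2^L$ with $L\ge4$, and let $\sigma$ be the permutation of $\{0,\dots,n-1\}$ which reverses the $L$ binary digits. The Hammersley set $\mathcal N:=\{(i/n,\sigma(i)/n):0\le i<n\}$ has exactly one point in each half-open dyadic rectangle in $[0,1)^2$ of area $1/n$. For $0\le a,b<n$ put
$$
f_{ab}:=\frac\varepsilon2\Bigl(\#\{i<a:\sigma(i)<b\}-\frac{ab}{4n}\Bigr),
$$
and let $r^{(n)}$ be the table proportional to $(e^{f_{ab}})$.

This table is $\varepsilon$-TP2. Indeed, (2) holds if every rectangle $[x,x+\alpha)\times[y,y+\beta)\subset[0,1)^2$ contains at least $n\alpha\beta/4-2$ points of $\mathcal N$. Its first side contains a dyadic interval of length $\alpha'\ge\alpha/4$. If $n\alpha'\ge1$, the rectangle contains at least $n\alpha'\beta-2$ disjoint dyadic rectangles of width $\alpha'$ and area $1/n$. If $n\alpha'<1$, there is nothing to prove.

**Theorem 5 (Lower bounds).** *Let $f$ be as in Example 4, and let $z$ be any real matrix such that $f+z$ is supermodular. Then*
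$$
\frac1{n^2}\sum_{a,b}|z_{ab}|\ \ge\ c\,\varepsilon\sqrt{L}
\qquad\text{and}\qquad
\max_{a,b}|z_{ab}|\ \ge\ c\,\varepsilon L .
$$

**Remark 6.** The negative part of $\Delta f$ is spread evenly, while its positive part sits at $n$ points. A correction $z$ has to offset one against the other, so it resembles the discrepancy function of a weighted point set. The two orders in Theorem 5 are those found by Halász (1981) and Schmidt (1972) for the $L^1$ and $L^\infty$ discrepancy in the plane. Here $z$ is constrained only by inequalities, which requires one extra step in the proof.

## 3 Bivariate distributions

### 3.1 Reducing the conditional entropy

The entropy $H(r)$ may grow without bound when a distribution is discretized more and more finely. The next lemma shows that only $O(\log(1/\varepsilon))$ of it matters. By *merging* rows we mean adding them.

**Lemma 7.** *The rows of a positive $\varepsilon$-TP2 table can be divided into groups of consecutive rows with the following properties:*

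**(a)** *Any two normalized rows in the same group have total variation distance at most $6\varepsilon$.*

**(b)** *The table $\bar r$ obtained by merging each group satisfies $H(\bar r)\le C\log(1/\varepsilon)$.*

The number of groups cannot be bounded in terms of $\varepsilon$, as nearly diagonal tables show. Part (b) holds because the column locates the group up to an expected error which is polynomial in $1/\varepsilon$.

### 3.2 Moduli of stability

For $m\in\{2,3,\dots,\infty\}$, let $\mathcal R(\varepsilon,m)$ consist of all $\varepsilon$-TP2 distributions on $\mathbb R\times\mathbb R$ whose first marginal has at most $m$ support points. The value $m=\infty$ means no restriction. For each of the three distances define
$$
\omega_\bullet(\varepsilon,m):=\sup_{R\in\mathcal R(\varepsilon,m)}\ \inf_{\tilde R\ \text{TP2}}\ d_\bullet(R,\tilde R).
$$

**Theorem 8.** *Uniformly in $\varepsilon$ and $m$,*
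$$
\begin{aligned}
&\textbf{(a)}&\omega_{\rm K}(\varepsilon,m)&\asymp\varepsilon,\\
&\textbf{(b)}&\omega_{\rm TV}(\varepsilon,m)&\asymp\varepsilon\sqrt{\log\min(m,1/\varepsilon)},\\
&\textbf{(c)}&\omega_\infty(\varepsilon,m)&\asymp\varepsilon\log m .
\end{aligned}
$$
*The upper bound in (b) can be achieved by a TP2 distribution with the same marginals as $R$.*

In particular, the first question of the introduction has a negative answer, whatever constant is allowed.

**Corollary 9.** *For every $\varepsilon$ there is an $\varepsilon$-TP2 distribution $R$ such that $d_\infty(R,\tilde R)=\infty$ for all TP2 distributions $\tilde R$.*

**Remark 10.** The lower bound in (b) uses tables whose entries differ by a factor of at most $e$. So the logarithm is not caused by singularities or small cells. Note also that (1) is a multiplicative relaxation. Additive errors in the cell probabilities pose a different problem, which is not treated here.

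### 3.3 Conditional distributions

Part (b) may be restated for families of distributions in which each pair is nearly likelihood ratio ordered.

**Corollary 11.** *Let $P$ be a distribution and $K$ a stochastic kernel on $\mathbb R$ such that*
$$
K(x_1,B_2)\,K(x_2,B_1)\le e^\varepsilon K(x_1,B_1)\,K(x_2,B_2)
$$
*for $x_1<x_2$ and Borel sets $B_1<B_2$. Then there is a kernel $\tilde K$, isotonic with respect to $\le_{\rm lr}$ on an interval of full $P$-measure, such that*
$$
\int d_{\rm TV}\bigl(K(x,\cdot),\tilde K(x,\cdot)\bigr)\,P(\mathrm dx)\le C\varepsilon\sqrt{\log(1/\varepsilon)} .
$$
*The order of this bound cannot be improved.*

## 4 Proofs

### 4.1 Decomposing a sequence into intervals

We need to write a nonnegative sequence as a positive combination of indicators of intervals, with weights that depend stably on the sequence. The construction touches the sequence from below by parabolas of increasing curvature. Such envelopes are known as proximal hulls (Rockafellar and Wets, 1998).

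Let $\mu\in(0,\infty)^m$ and $s_i:=\mu_1+\dots+\mu_i$, with $s_0:=0$. For $\varphi=(\varphi_0,\dots,\varphi_m)$ and integers $0\le x<y<z\le m$ define
$$
c_\varphi(x,y,z):=\varphi_y-\frac{(s_z-s_y)\varphi_x+(s_y-s_x)\varphi_z}{s_z-s_x},
\qquad
\kappa_\varphi(x,y,z):=\frac{c_\varphi(x,y,z)}{(s_y-s_x)(s_z-s_y)} .
$$
Both are linear in $\varphi$. If $\varphi_i=p(s_i)$ with $p(s)=\alpha+\beta s-\kappa s^2$, then $\kappa_\varphi\equiv\kappa$.

A *tree* $\mathcal T$ is built as follows. Start with the pair $(0,m)$. Split each pair $(x,z)$ with $z-x\ge2$ into $(x,y)$ and $(y,z)$ for some $x<y<z$, and record the triple $(x,y,z)$. Any two indices $1\le a<b\le m$ are *separated* by exactly one triple of $\mathcal T$, in the sense that $x<a\le y<b\le z$.

**Lemma 12.** *To each $\mu$ and each $\varphi\ge0$ with $\varphi_0=\varphi_m=0$ one can assign numbers $W_{ab}(\varphi,\mu)\ge0$, $1\le a<b\le m$, with the following properties:*

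**(i)** $\varphi_i=\sum_{a\le i<b}W_{ab}(\varphi,\mu)$ *for all $i$.*

**(ii)** *If $\mu'_i/\mu_i=\mu'_{i+1}/\mu_{i+1}$ whenever $\varphi_i>0$, then $W(\varphi,\mu')=W(\varphi,\mu)$.*

**(iii)** *For two such sequences $\varphi,\varphi'$ and $w:=\varphi'-\varphi$,*
$$
\sum_{a<b}|W_{ab}(\varphi',\mu)-W_{ab}(\varphi,\mu)|\ \le\ \max_{\mathcal T}\sum_{(x,y,z)\in\mathcal T}|c_w(x,y,z)| .
$$

**Proof of Lemma 12.** Call a tree *greedy* for $\varphi$ if each splitting point $y$ minimizes $\kappa_\varphi(x,\cdot,z)$. Given a greedy tree, set
$$
W_{ab}:=\mu_a\mu_b\,\kappa_\varphi(x,y,z), \tag{3}
$$
where $(x,y,z)$ separates $a$ and $b$. We first show that this is nonnegative and independent of the greedy tree chosen.

Suppose that $p(s)=\alpha+\beta s-\kappa s^2$ satisfies $p(s_i)\le\varphi_i$ for all $i$, with equality at $x$ and $z$. For the initial pair we take $p=0$. If $(x,z)$ is split greedily at $y$, then $\kappa':=\kappa_\varphi(x,y,z)\ge\kappa$. The parabola
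$$
\tilde p(s):=p(s)+(\kappa'-\kappa)(s-s_x)(s_z-s)
$$
agrees with $\varphi$ at $x,y,z$. It lies below $\varphi$ between $x$ and $z$ by minimality, and elsewhere because $\tilde p\le p$ there. Hence it can serve for both $(x,y)$ and $(y,z)$.

By induction, the values of $\kappa_\varphi$ are nonnegative and do not decrease down the tree. Since $\tilde p$ touches $\varphi$ from below at $y$, we also have $\kappa_\varphi(x',y,z')\le\kappa'$ for all $x'<y<z'$. Therefore
$$
W_{ab}=\mu_a\mu_b\,\min_{a\le y<b}\ \max_{x<y<z}\kappa_\varphi(x,y,z),
$$
an expression which involves no tree.

For a triple $(x,y,z)$, the function
$$
i\ \mapsto\sum_{x<a\le y<b\le z}\mu_a\mu_b\,1_{[a\le i<b]}
$$
vanishes outside $(x,z)$, is affine in $s_i$ on $[x,y]$ and on $[y,z]$, and equals $(s_y-s_x)(s_z-s_y)$ at $y$. Multiplied by $\kappa_\varphi(x,y,z)$, it is the change in the linear interpolant of $\varphi$ when the knot $y$ is inserted. Summing over the tree gives (i).

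If $\varphi_x=\varphi_z=0$, then any zero of $\varphi$ between $x$ and $z$ is a greedy splitting point, with $\kappa_\varphi=0$. So we may split at all zeros first. Between two consecutive zeros, the assumption in (ii) says that $\mu'=\lambda\mu$ for a constant $\lambda$. This rescaling multiplies $\kappa_\varphi$ by $\lambda^{-2}$ and $\mu_a\mu_b$ by $\lambda^2$, which proves (ii).

Finally, each $\kappa_{\varphi+\tau w}(x,y,z)$ is affine in $\tau$. Thus $[0,1]$ can be divided into finitely many closed intervals, on each of which one tree is greedy throughout. By (3), the change of $W$ across such an interval has $\ell^1$-norm equal to its length times $\sum_{\mathcal T}|c_w|$. Adding these changes yields (iii). $\square$

### 4.2 Proofs for Section 2

**Proof of Theorem 1.** For $\theta\in\{0,1\}$, let $h$ minimize
$$
\mathrm{KL}(r,h)+\theta\,d_{\rm K}(r,h)
$$
over the compact set of TP2 tables. It is positive because $r$ is. Write $I:=\mathrm{KL}(r,h)$, $D:=d_{\rm K}(r,h)$ and $H:=H(r)$, and let $\langle\cdot,\cdot\rangle$ be the sum of entry-wise products.

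**Step 1.** Parametrize $h=e^f/\sum e^f$, so that the constraints $\Delta f\ge0$ are linear. The Kuiper distance is the maximum of the smooth functions $\pm\langle h-r,1_S\rangle$ over rectangles $S$. The first-order necessary conditions therefore provide a convex combination $g$ of the functions $\pm1_S$ with $\langle h-r,g\rangle=D$, and multipliers $\psi_{it}\ge0$, such that
$$
h_{it}-r_{it}+\theta h_{it}(g_{it}-\bar g)=\psi_{it}-\psi_{i-1,t}-\psi_{i,t-1}+\psi_{i-1,t-1}, \tag{4}
$$
$$
\psi_{it}\,(\Delta\log h)_{it}=0 . \tag{5}
$$
Here $\bar g:=\langle h,g\rangle$, and $\psi_{it}:=0$ if $i\in\{0,m\}$ or $t\in\{0,k\}$. For $\theta=0$, summing (4) along rows and columns shows that $h$ and $r$ have the same marginals.

Multiply (4) by $\log(h_{it}/r_{it})$ and sum. By (5), the right-hand side becomes $-\langle\psi,\Delta\log r\rangle$. The numbers $h_{it}\log(h_{it}/r_{it})-h_{it}+r_{it}$ are nonnegative with sum $\mathrm{KL}(h,r)$, and $|g-\bar g|\le1$. Thus the left-hand side is at least $I+\mathrm{KL}(h,r)+\theta\bigl(D-\mathrm{KL}(h,r)\bigr)$, whence
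$$
I+\theta D\ \le\ -\langle\psi,\Delta\log r\rangle . \tag{6}
$$

**Step 2.** For $1\le t<k$, equation (5) says that $h_{i,t+1}/h_{it}=h_{i+1,t+1}/h_{i+1,t}$ whenever $\psi_{it}>0$. By Lemma 12 (ii) we may define
$$
W^t:=W(\psi_{\cdot t},h_{\cdot t})=W(\psi_{\cdot t},h_{\cdot,t+1}),\qquad W^0:=W^k:=0 .
$$
With $\ell_{ab}(t):=\log(r_{bt}/r_{at})$, part (i) gives
$$
-\langle\psi,\Delta\log r\rangle=\sum_{a<b}\ \sum_{t=1}^{k-1}W^t_{ab}\bigl(\ell_{ab}(t)-\ell_{ab}(t+1)\bigr).
$$
By (2), the last differences add up to at most $\varepsilon$ over any interval of indices $t$. Apply this to the maximal intervals in $\{t:W^t_{ab}>u\}$. Their number, integrated over $u>0$, is half the total variation of $t\mapsto W^t_{ab}$. Consequently,
$$
-\langle\psi,\Delta\log r\rangle\ \le\ \frac\varepsilon2\sum_{t=1}^k\sum_{a<b}|W^t_{ab}-W^{t-1}_{ab}| . \tag{7}
$$

**Step 3.** Fix $t$. Both $W^t$ and $W^{t-1}$ can be computed with $\mu:=h_{\cdot t}$, so Lemma 12 (iii) applies to $w:=\psi_{\cdot t}-\psi_{\cdot,t-1}$. By (4), up to a multiple of $s_i$,
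$$
w_i=-\rho_i+\theta\sum_{j=1}^{m-1}(g_{j+1,t}-g_{jt})(s_i-s_j)^+,\qquad \rho_i:=r_{1t}+\dots+r_{it}.
$$
We bound the contributions of both terms for an arbitrary tree $\mathcal T$.

For a triple $(x,y,z)$ put $p:=(\rho_y-\rho_x)/(\rho_z-\rho_x)$ and $q:=(s_y-s_x)/(s_z-s_x)$. Then $c_\rho=(\rho_z-\rho_x)(p-q)$. Let $\mathrm{kl}$ and $\mathrm{ent}$ denote divergence and entropy of Bernoulli distributions. We have
$$
\mathrm{kl}(p,q)=\int_p^q\frac{u-p}{u(1-u)}\,\mathrm du\ \ge\ \frac{(p-q)^2}{2\bigl(p(1-p)+|p-q|\bigr)}
$$
and $\mathrm{ent}(p)\ge2p(1-p)$, so that
$$
|p-q|\le\sqrt{\mathrm{ent}(p)\,\mathrm{kl}(p,q)}+2\,\mathrm{kl}(p,q).
$$
By the chain rules along the tree,
$$
\begin{aligned}
\sum_{\mathcal T}(\rho_z-\rho_x)\,\mathrm{ent}(p)&=\sum_ir_{it}\log\frac{r_{+t}}{r_{it}}=:H_t,\\
\sum_{\mathcal T}(\rho_z-\rho_x)\,\mathrm{kl}(p,q)&=\sum_ir_{it}\log\frac{r_{it}/r_{+t}}{h_{it}/h_{+t}}=:I_t .
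\end{aligned}
$$
Neither sum depends on $\mathcal T$. The Cauchy–Schwarz inequality yields $\sum_{\mathcal T}|c_\rho|\le\sqrt{H_tI_t}+2I_t$.

For the sequence $(s_i-s_j)^+$, only triples with $x<j<z$ contribute. The coefficient has modulus at most $s_z-s_y$ if $y>j$, and at most $s_y-s_x$ if $y\le j$. These are the lengths of non-overlapping subintervals of $[0,s_m]$, so their sum is at most $s_m=h_{+t}$. Since $\sum_j|g_{j+1,t}-g_{jt}|\le2$, we obtain
$$
\sum_{a<b}|W^t_{ab}-W^{t-1}_{ab}|\ \le\ \sqrt{H_tI_t}+2I_t+2\theta h_{+t}.
$$

**Step 4.** Note that $\sum_tH_t=H$ and $\sum_tI_t\le I$. Hence (6), (7) and Cauchy–Schwarz give
$$
I+\theta D\le\frac\varepsilon2\sqrt{HI}+\varepsilon I+\theta\varepsilon .
$$
Since $\varepsilon\le1/2$, it follows that $I+2\theta D\le\varepsilon\sqrt{HI}+2\theta\varepsilon$. For $\theta=0$ this is (a). For $\theta=1$ it implies (b), because $\varepsilon\sqrt{HI}-I\le\varepsilon^2H/4$. $\square$

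**Proof of Lemma 3.** Let $f_i$ be the $i$-th row of $\log r$. We construct corrections $z_i$ such that the increments of $f_i+z_i$ are isotonic in $i$. The rows are treated by repeated bisection. A middle row receives the correction $0$, and at most $\log_2m$ further rounds cover all rows.

Suppose that all corrections from earlier rounds are bounded by $E$. Let $i$ be a new row with nearest treated rows $a<i<b$. Let $\alpha_t$ and $\beta_t$ be the increments from column $t$ to $t+1$ of $f_a+z_a-f_i$ and $f_b+z_b-f_i$, respectively. If a neighbor is missing, put $\alpha_t=-\infty$ or $\beta_t=\infty$. Then $\alpha_t\le\beta_t$. By (2), sums of $\alpha_t$ or of $-\beta_t$ over intervals are at most $\varepsilon+2E$.

Define
$$
U_1:=0,\quad U_{t+1}:=(U_t+\alpha_t)^+,\qquad V_k:=0,\quad V_t:=(V_{t+1}-\beta_t)^+ ,
$$
and $y_t:=\max(U_t,V_t)\in[0,\varepsilon+2E]$. We have $U_t+\alpha_t\le U_{t+1}$, and also $V_t+\alpha_t\le V_{t+1}$ if $V_t>0$. Thus $y_{t+1}-y_t\ge\alpha_t$. Symmetrically, $y_{t+1}-y_t\le\beta_t$. So $z_i:=y-E-\varepsilon/2$ is admissible and bounded by $E+\varepsilon/2$.

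In the end $|z|\le(\varepsilon/2)\log_2m$, and normalizing $re^z$ at most doubles this bound. $\square$

**Proof of Theorem 5.** Regard matrices as step functions on $[0,1)^2$ with cells of side $1/n$. In this proof, inner products and norms refer to Lebesgue measure. We may assume $\|z\|_1\le\varepsilon n$, since otherwise both claims hold.

For a step function $u$, let $\partial u$ be the signed measure which puts the entries of $\Delta u$ at the corresponding interior grid nodes. For a dyadic rectangle $Q=A\times B$, let $\chi_Q$ be $+1$ on its southwest and northeast quarters, $-1$ on the other two, and $0$ elsewhere. Then
$$
\langle u,\chi_Q\rangle=\int T_Q\,\mathrm d(\partial u),\qquad
T_Q(x,y):=\operatorname{dist}(x,\mathbb R\setminus A)\operatorname{dist}(y,\mathbb R\setminus B)\le\frac{|Q|}4 . \tag{8}
$$

We first bound the mass of $\partial z$ on $S:=[1/4,3/4)^2$. The measure $\partial(f+z)$ is nonnegative, and $\|f\|_\infty\le\varepsilon n/2$. Applying (8) to the unit square, whose function $T_Q$ is at least $1/16$ on $S$, gives $\partial(f+z)(S)\le32\varepsilon n$. The total mass of $|\partial f|$ is at most $\varepsilon n$. Hence
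$$
|\partial z|(S)\le33\,\varepsilon n . \tag{9}
$$

For $2\le j\le L-1$, tile $S$ by the $n/2$ dyadic rectangles of width $2^{-j}$ and area $1/(2n)$. Since $S$ contains $n/4$ points of $\mathcal N$, at least $n/4$ tiles contain none. Let $G_j$ be the sum of $\chi_Q$ over these empty tiles. For each of them, the definition of $f$ gives
$$
\langle f,\chi_Q\rangle=-\frac{\varepsilon n}{8}\Bigl(\frac{|Q|}4\Bigr)^2=-\frac{\varepsilon}{512\,n},
$$
whereas $\langle f+z,\chi_Q\rangle\ge0$. As $L-2\ge L/2$, it follows that
$$
\sum_j\langle z,G_j\rangle\ge2^{-12}\varepsilon L . \tag{10}
$$

Now let $j_1<\dots<j_p$ with $p\ge2$, and put $s:=j_p-j_1$. On each dyadic rectangle $Q\subset S$ of width $2^{-j_p}$ and area $2^{-s}/(2n)$, the product $G_{j_1}\cdots G_{j_p}$ equals $0$ or $\pm\chi_Q$. So it has integral zero, and by (8) and (9),
$$
|\langle z,G_{j_1}\cdots G_{j_p}\rangle|\le5\varepsilon\,2^{-s}.
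$$
Following Halász, consider $\Pi:=\prod_j(1+\gamma G_j)$ for complex $\gamma$ with $|\gamma|\le2^{-17}$. The terms of degree at least two contribute to $\langle z,\Pi-1\rangle$ at most
$$
5\varepsilon|\gamma|^2L\sum_{s\ge1}(1+|\gamma|)^{s-1}2^{-s}\le10\,\varepsilon|\gamma|^2L
$$
in modulus. Together with (10), this gives
$$
|\langle z,\Pi-1\rangle|\ge2^{-13}|\gamma|\,\varepsilon L .
$$
If $\gamma$ is purely imaginary with modulus $2^{-17}/\sqrt L$, then $\|\Pi-1\|_\infty\le3$, and the first claim follows. If $\gamma=2^{-17}$, then $\Pi\ge0$ and $\int\Pi=1$. Thus $\|\Pi-1\|_1\le2$, and the second claim follows. $\square$

### 4.3 Proofs for Section 3

**Proof of Lemma 7.** Let $Q_i$ be the $i$-th normalized row and $F_i$ its distribution function. For $1\le t<k$ put $\Lambda_i(t):=\log\bigl(F_i(t)/(1-F_i(t))\bigr)$. We claim that
$$
\Lambda_a(t)-\Lambda_b(t)\ \ge\ d_{\rm TV}(Q_a,Q_b)-2\varepsilon\qquad\text{for } a\le b\text{ and all } t. \tag{11}
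$$

Let $\ell:=\log(Q_b/Q_a)$ and $\ell^*(v):=\max_{u\le v}\ell(u)$. By (2), $0\le\ell^*-\ell\le\varepsilon$. The distribution $Q_*$ proportional to $Q_ae^{\ell^*}$ satisfies $Q_a\le_{\rm lr}Q_*$ and $d_{\rm TV}(Q_*,Q_b)\le\varepsilon$. With the obvious notation, $|\Lambda_*-\Lambda_b|\le\varepsilon$.

Because $Q_*/Q_a$ is isotonic, $d:=d_{\rm TV}(Q_a,Q_*)$ equals $F_a(t_o)-F_*(t_o)$ for some $t_o$. The ratio $F_*/F_a$ is isotonic, and the ratio $(1-F_a)/(1-F_*)$ is antitonic. Both are at most $1$ everywhere and at most $1-d$ at $t_o$. So their product is at most $1-d$ everywhere. This gives $\Lambda_a-\Lambda_*\ge d$ and proves (11).

Set $i_1:=1$, and let $i_{j+1}$ be the first row $i>i_j$ with $d_{\rm TV}(Q_{i_j},Q_i)>3\varepsilon$. This produces rows $i_1<\dots<i_p$, each of which starts a new group. Part (a) is clear, and (11) shows that
$$
\Lambda_{i_j}(t)-\Lambda_{i_{j+1}}(t)\ge\varepsilon\qquad\text{for all } t. \tag{12}
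$$
For a column $v$, let $\hat\jmath(v)$ be the least $j$ with $F_{i_j}(v-1)\le1/2$, or $p+1$ if there is none. Put $N_o:=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil$. Fix a row $i$ in group $j$ and an integer $N\ge0$.

Suppose first that $\hat\jmath(v)\ge j+N+2$. Then $\Lambda_{i_{j+N+1}}(v-1)>0$. By (11) and (12), $\Lambda_i(v-1)\ge(N-2)\varepsilon$, so
$$
Q_i(\{v,\dots,k\})\le e^{1-N\varepsilon}.
$$

Suppose next that $\hat\jmath(v)\le j-2N_o-1-N$, and put $j':=\hat\jmath(v)+N_o$. By (12), the rows $i_{j'}$ and $i_{j'+1}$ give mass at most $\varepsilon$ to the columns before $v$. Their distance exceeds $3\varepsilon$, so one of them gives mass less than $1-3\varepsilon$ to $v$, and thus more than $2\varepsilon$ to the columns after $v$. Hence $v<k$ and $\Lambda_{i_{j'+1}}(v)\le\log(1/\varepsilon)$. Applying (11) and (12) again, we find $\Lambda_i(v)\le(2-N)\varepsilon$, so
$$
Q_i(\{1,\dots,v\})\le e^{1-N\varepsilon}.
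$$

Let $(J,V)$ have distribution $\bar r$, and put $Z:=J-\hat\jmath(V)$. The two tail bounds imply
$$
\mathbb P(|Z|\ge2N_o+2+N)\le2e^{1-N\varepsilon},
$$
so $\mathbb E|Z|\le C\varepsilon^{-2}$. The conditional entropy of $J$ given $V$ is at most the entropy of $Z$. Comparing the law of $Z$ with the weights $(1+|z|)^{-2}$, whose sum over the integers is less than $3$, we get
$$
H(\bar r)\le\log3+2\log(1+\mathbb E|Z|)\le C\log(1/\varepsilon). \qquad\square
$$

**Proof of Theorem 8.**

**Step 1: upper bounds for positive tables.** Part (c) is Lemma 3. For the other parts, let $\bar r$ be as in Lemma 7. It is $\varepsilon$-TP2, and $H(\bar r)\le C\log\min(m,1/\varepsilon)$.

Any table $u$ on the merged grid can be lifted to a table $u^\uparrow$ on the original grid, by dividing each row among the members of its group in proportion to their row sums in $r$. Lifting preserves TP2 and $d_{\rm TV}$. It does not increase $d_{\rm K}$, because the lifted mass of a rectangle is a fixed convex combination of masses of possibly empty rectangles. If $u$ has the marginals of $\bar r$, then $u^\uparrow$ has those of $r$.

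By Lemma 7 (a), $d_{\rm K}(r,\bar r^\uparrow)\le d_{\rm TV}(r,\bar r^\uparrow)\le6\varepsilon$. Apply Theorem 1 to $\bar r$ and lift the results. This gives a TP2 table at Kuiper distance at most
$$
7\varepsilon+\varepsilon^2H(\bar r)/8\le C\varepsilon
$$
from $r$. By Pinsker's inequality, it also gives a TP2 table with the marginals of $r$ at total variation distance at most $6\varepsilon+\varepsilon\sqrt{H(\bar r)/2}$.

**Step 2: upper bounds in general.** Let $R\in\mathcal R(\varepsilon,m)$. Isotonic maps of the coordinates preserve (1). By rounding and clipping, $R$ is therefore a weak limit of $\varepsilon$-TP2 tables with at most $m$ rows.

These tables may be taken positive. To see this, let $M_{ai}:=\tau^{(a-i)^2}$ with $0<\tau<1$, and expand both sides of (2) for the matrix product $Mr$. Terms with equal row indices agree, apart from the factor $e^\varepsilon$. For $i<j$ put
$$
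\alpha:=M_{ai}M_{bj}\ \ge\ \beta:=M_{aj}M_{bi},\qquad \xi:=r_{iw}r_{jv},\quad\eta:=r_{iv}r_{jw}.
$$
Since $\xi\le e^\varepsilon\eta$,
$$
\alpha\xi+\beta\eta=(\alpha-\beta)\xi+\beta(\xi+\eta)\le e^\varepsilon(\alpha\eta+\beta\xi).
$$
Thus $Mr$ satisfies (2). Treating the columns likewise and normalizing gives positive $\varepsilon$-TP2 tables which converge to $r$ as $\tau\to0$.

Now take positive tables $R_N\to R$ and their TP2 approximants $\tilde R_N$ from Step 1. In (b) the sequence $(\tilde R_N)$ is tight because it has the marginals of $(R_N)$. In (c), with $m<\infty$, it is tight by domination. In (a) we may first clip $R$ to a compact square, at an arbitrarily small cost in total variation, and keep all tables in that square.

Let $\tilde R$ be the weak limit of a subsequence. Weak limits of TP2 distributions are TP2 (Dümbgen and Mösching, 2023, Section 3.3). All three distances are jointly lower semicontinuous under weak convergence, and equality of marginals passes to the limit. This proves the upper bounds.

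**Step 3: lower bounds.** Consider the $2\times2$ table with entries $1/4-t$ on the diagonal and $1/4+t$ off it, where $t:=\tanh(\varepsilon/4)/4$. Its odds ratio is $e^{-\varepsilon}$. Its distance from any TP2 distribution is at least $t$ in $d_{\rm K}$ and $d_{\rm TV}$, and at least $\varepsilon/4$ in $d_\infty$. This proves (a). It also proves (c) for $m<16$, and (b) for $\min(m,\varepsilon^{-1/4})<16$.

For the rest of (c), take $R=r^{(n)}$ with $16\le n=2^L\le m$. A TP2 distribution at finite distance $d_\infty$ is a positive table $h$ on the same grid. Theorem 5 applies to $z:=\log(h/r^{(n)})$ and gives $d_\infty\ge c\varepsilon L$. Now take $L$ maximal, or let $L\to\infty$ if $m=\infty$.

For the rest of (b), let $n=2^L\ge16$ be the largest power of two not exceeding $\min(m,\varepsilon^{-1/4})$. Then $L\ge c\log\min(m,1/\varepsilon)$. Since $|f|\le\varepsilon n/2\le1/2$, all entries of $r:=r^{(n)}$ are at least $1/(en^2)$.

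Let $\tilde R$ be TP2 and $d:=d_{\rm TV}(r,\tilde R)$. Divide each axis into $n$ intervals containing one grid value each. This turns $\tilde R$ into a TP2 table $h$ with $|h_{ab}-r_{ab}|\le d$ and $\sum|h_{ab}-r_{ab}|\le2d$. If $d\ge1/(2en^2)$, then $d\ge\varepsilon n^2/(2e)\ge\varepsilon\sqrt L$. Otherwise $|h-r|\le r/2$, and $z:=\log(h/r)$ satisfies $|z|\le2en^2|h-r|$. Since $f+z$ is supermodular, Theorem 5 yields
$$
c\,\varepsilon\sqrt L\le\frac1{n^2}\sum_{a,b}|z_{ab}|\le4e\,d . \qquad\square
$$

**Proof of Corollary 9.** Choose intervals $A_4<A_5<\cdots$, and let $R$ put mass $2^{3-L}$ on a copy of $r^{(2^L)}$ in $A_L\times A_L$. If the left-hand side of (2) is positive, all four points belong to one block. Hence $R$ is $\varepsilon$-TP2. If a TP2 distribution had finite distance $d_\infty$ from $R$, then Theorem 5, applied in each block, would bound that distance from below by $c\varepsilon L$ for every $L$. This is impossible. $\square$

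**Proof of Corollary 11.** Integrating the assumed inequality over $A_1\times A_2$ shows that $R:=P\otimes K$ is $\varepsilon$-TP2. Take $\tilde R$ from Theorem 8 (b), with first marginal $P$. By the characterization quoted in the introduction (Dümbgen and Mösching, 2023, Section 3.1), $\tilde R=P\otimes\tilde K$ for a kernel $\tilde K$ which is isotonic with respect to $\le_{\rm lr}$ on the smallest interval of full $P$-measure. The integral in question equals $d_{\rm TV}(R,\tilde R)$.

Conversely, $P\otimes\tilde K$ is TP2 for every such kernel. Optimality thus follows from the tables in Step 3 of the proof of Theorem 8, with their normalized rows extended to a kernel which is piecewise constant in $x$. $\square$
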